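\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eso}{\mathrm{ESO}}

\title{Randomized coordinate descent on quadratic functions can converge without a dimension-free Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance estimation produces Lyapunov functions whose constants do not depend on the dimension. When none is found, one expects that a richer one exists or that the algorithm fails on some problem. We show that this alternative can be false for a randomized algorithm. We consider parallel coordinate descent on convex quadratic functions, with $d$ blocks of arbitrary finite dimension. For an explicit uniform sampling, the algorithm converges linearly on every problem of the class with steps that exceed, by a factor of order $d^{1/3}$, every step having a dimension-free Lyapunov function of any form. The exponent $1/3$ is optimal.

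In the same setting, we restore the alternative, except possibly at one critical step size, by letting the Lyapunov function grow like $\sqrt n$, where $n$ is the rank of the Hessian. If it may only grow like $n^\alpha$, $0\le\alpha\le1/2$, the largest loss in step size is $\min(L,\sqrt{d/L})^{1-2\alpha}$ up to absolute constants. Here $L$ is the ratio of the global to the blockwise Lipschitz constant, and we maximize over uniform samplings whose size is at most twice its mean.
\end{abstract}

\section{Introduction}

Performance estimation \cite{drori} turns the worst case analysis of an optimization algorithm into a semi-definite program. It can also search for Lyapunov functions, both for deterministic methods \cite{tvl,upadhyaya} and for randomized ones \cite{taylorbach}. Fercoq \cite{fercoq} writes this search as a saddle point problem, in which it is easy to include auxiliary points and all the outcomes of a random coordinate update. For a primal-dual coordinate method run beyond its known range of step sizes, his search fails. He notes that one should then look either for a divergent instance or for a more general Lyapunov function.

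This alternative underlies the whole approach: if it holds, a failed search only means that the ansatz was too small or that the algorithm is bad. For deterministic methods, \cite{goujaud} automates the search for counter-examples, and \cite{kharitenko} proves that a classical multiplier test is exact for a notion of stability that is uniform over all dimensions.

In this paper, we show that the alternative can fail by a polynomial factor for a randomized method. We work with parallel coordinate descent \cite{rt} on convex quadratic functions. There are $d$ blocks of arbitrary finite dimension, the blockwise Lipschitz constants are at most $1$ and the global one is at most $L$. All blocks have the same probability of being updated.

Firstly, we give a sampling with $d=q^3$ and $L=q$ for which the step size $1/3$ yields
\[
\E[f(x_k)-f_*]\le\sqrt n\,\Big(1-\frac{\mu}{3L}\Big)^k(f(x_0)-f_*)\;,
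\]
where $n$ is the rank of the Hessian and $\mu$ its smallest nonzero eigenvalue. Yet no step size above $8/(q-1)$ has a dimension-free Lyapunov function, whatever its form, its memory or its auxiliary points. For large $q$, the algorithm with step size $1/3$ even diverges along every sample path on a Hilbert space problem with the same constants. A gap of the same order, up to a logarithm, appears with high probability when $q$ random partitions into $q$ batches are drawn once and then reused.

Secondly, we prove a converse Lyapunov theorem. Every step size below the true convergence threshold has a Lyapunov function whose constant grows like $\sqrt n$. When only $n^\alpha$ is allowed, the largest loss over samplings of size at most twice their mean is of order $\min(L,\sqrt{d/L})^{1-2\alpha}$, for all $d$, $L\in[1,d]$ and $\alpha\in[0,1/2]$. In particular, $\sqrt n$ cannot be replaced by a smaller power.

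Finally, we show that a richer ansatz is of little help for this algorithm. No dimension-free Lyapunov function allows steps more than $O(1+\ln L)$ times longer than a combination of $f(x)-f_*$ and $\|x-x_*\|^2$ does.

To our knowledge, the step sizes guaranteed so far over such a class for arbitrary samplings come from the expected separable overapproximation (ESO) \cite{rt,qr} or from expected smoothness \cite{gower}. These analyses are dimension-free, so our barrier applies to them. For one given quadratic function and standard batches, the exact mean square threshold is known \cite{defossez,maying,mulayoff}, and Proposition~\ref{prop:criterion} is that criterion written for an arbitrary sampling. Our constructions use two classical objects: the full Fock space with its creation operators (see \cite{pisier}) and the polynomial designs of \cite{nw}. The mechanism is related to the difference between $\|\sum_i a_i^*a_i\|$ and $\|\sum_i a_i\otimes\bar a_i\|$ in operator space theory \cite{pisier}.

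\section{Notation}

We fix an integer $d\ge1$ and a real number $L\in[1,d]$. The variable $x=(x^{(1)},\dots,x^{(d)})$ lies in a product of $d$ Euclidean spaces of arbitrary finite dimensions. The class $\mathcal F$ consists of the nonzero functions
\[
f(x)=\frac12\|Mx\|^2\;,\qquad Mx=\sum_{j=1}^dM_jx^{(j)}\;,\qquad\|M_j\|^2\le1\;,\quad\|M\|^2\le L\;.
\]
Up to translations, this covers all nonconstant convex quadratic functions with a minimizer and these Lipschitz constants. We take $M$ onto $\R^n$, so that $n$ is the rank of the Hessian. We set $A_j=M_jM_j^\top$, $A_S=\sum_{j\in S}A_j$ and $H=\sum_jA_j=MM^\top$. Then
\[
0\preceq A_j\preceq I\;,\qquad0\prec H\preceq LI\;.
\]
We call such a family $A$ admissible. Every admissible family comes from a function of $\mathcal F$, by taking $M_j=A_j^{1/2}$. We denote by $\mu$ the smallest eigenvalue of $H$.

A sampling is a random subset $S$ of $\{1,\dots,d\}$. \emph{All our samplings are uniform}, that is $\mathbb P(j\in S)=p>0$ for all $j$. We call a sampling balanced if $|S|\le2pd$ almost surely. We let $N_{ij}=\mathbb P(i\in S,\,j\in S)/p\in[0,1]$ and we define a seminorm on lists $v=(v_1,\dots,v_d)$ of vectors or scalars by
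\[
|v|_N^2=\sum_{i,j}N_{ij}\langle v_i,v_j\rangle=\frac1p\,\E\Big\|\sum_{j\in S}v_j\Big\|^2\;.
\]

Given $\gamma>0$ and independent copies $S_1,S_2,\dots$ of $S$, the algorithm is
\[
x_{k+1}^{(j)}=x_k^{(j)}-\gamma\nabla_jf(x_k)\ \text{ if }j\in S_{k+1}\;,\qquad x_{k+1}^{(j)}=x_k^{(j)}\ \text{ otherwise.}
\]
The residual $r_k=Mx_k$ satisfies $r_{k+1}=(I-\gamma A_{S_{k+1}})r_k$. This is also the mini-batch stochastic gradient method on $\sum_j\frac12\langle r,A_jr\rangle$. Since $\langle\nabla f(x),x\rangle=2f(x)$, we have
\begin{equation}\label{eq:dist}
\E\big[\|x_{k+1}\|^2\,\big|\,x_k\big]=\|x_k\|^2-4\gamma pf(x_k)+\gamma^2p\|\nabla f(x_k)\|^2\;.
\end{equation}

A \emph{counter-example} is a pair $(f,x_0)$ with $f\in\mathcal F$ such that $\E f(x_k)\not\to0$. We denote by $\gamma_\star$ the supremum of the step sizes that have no counter-example.

A \emph{Lyapunov function of order $\alpha$} is a family of nonnegative quantities $V_k=V_k(f,x_0,S_1,\dots,S_k)$ such that, for all $f\in\mathcal F$, $x_0$ and $k$,
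\begin{equation}\label{eq:lyap}
\E[V_{k+1}\,|\,S_1,\dots,S_k]+f(x_k)\le V_k\;,\qquad V_0\le Cn^\alpha\|x_0\|^2\;.
\end{equation}
The constant $C$ may depend on $d$, $L$, $\gamma$, $\alpha$ and the sampling, but not on $f$ or $x_0$. For $\alpha\in[0,1/2]$, we denote by $\gamma_\alpha$ the supremum of the step sizes that have such a function. Dimension-free means of order $0$.

The Lyapunov functions of \cite{fercoq,upadhyaya} are of order $0$. Indeed, they are fixed combinations of inner products and function values at finitely many points. These points are obtained by linear combinations, block projections, gradient or proximal steps and products with $M$ or $M^\top$, so each has norm at most a constant times $\|x_0\|$. This covers past iterates, future iterates along any branch, and auxiliary points. If $V_k$ is only defined from a fixed iteration on, we define its earlier values by equality in \eqref{eq:lyap}. A certificate of linear convergence, $f(x_k)\le V_k$ and $\E[V_{k+1}\,|\,S_1,\dots,S_k]\le\rho V_k$, gives \eqref{eq:lyap} after division by $1-\rho$.

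\begin{example}\label{ex:eso}
Let $\beta_\eso$ be the supremum of $|(M_jh^{(j)})_j|_N^2$ over $f\in\mathcal F$ and $\|h\|=1$. This is the best ESO constant \cite{rt,qr} for the class. It satisfies $\beta_\eso\le L$ and
\[
\E[f(x_{k+1})\,|\,x_k]\le f(x_k)-\gamma p\Big(1-\frac{\gamma\beta_\eso}2\Big)\|\nabla f(x_k)\|^2\;.
\]
With \eqref{eq:dist}, this shows that for $\gamma<\gamma_\eso=2/\beta_\eso$,
\begin{equation}\label{eq:simple}
V_k=\frac1{4\gamma p}\Big(\|x_k\|^2+\frac{2\gamma}{2-\gamma\beta_\eso}f(x_k)\Big)
\end{equation}
is a Lyapunov function of order $0$. It has the form used for coordinate descent in \cite{fercoq}. Hence $\gamma_0\ge\gamma_\eso\ge2/L$.
\end{example}

\section{From Lyapunov functions to second moments}

We endow symmetric $n\times n$ matrices with the inner product $\langle X,Y\rangle=\tr(XY)$ and consider the self-adjoint maps
\begin{gather*}
\mathcal L(X)=HX+XH\;,\qquad\Psi(X)=\frac1p\E[A_SXA_S]=\sum_{i,j}N_{ij}A_iXA_j\;,\\
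\Phi(X)=\E[(I-\gamma A_S)X(I-\gamma A_S)]=X-\gamma p\,\mathcal L(X)+\gamma^2p\,\Psi(X)\;.
\end{gather*}
The maps $\Psi$, $\Phi$ and $\mathcal L^{-1}(X)=\int_0^\infty e^{-tH}Xe^{-tH}dt$ preserve positive semi-definiteness. With $R=r_0r_0^\top$, we have $\E[r_kr_k^\top]=\Phi^k(R)$. For symmetric $X$ and $B,C\succeq0$, note that
\begin{equation}\label{eq:pos}
\tr(BXCX)=\|B^{1/2}XC^{1/2}\|_F^2\ge0\;.
\end{equation}
In particular $\langle X,\Psi(X)\rangle\ge0$. We define
\[
\beta(A)=\max_{X\ne0}\frac{\langle X,\Psi(X)\rangle}{\tr(HX^2)}\;,\qquad\beta_\star=\sup_{A\text{ admissible}}\beta(A)\;.
\]

\begin{proposition}\label{prop:criterion}
If $\gamma\beta(A)\ge2$, there is $x_0$ such that $\E f(x_k)\not\to0$. If $\gamma\beta(A)<2$, then for all $x_0$,
\[
\E f(x_k)\le\sqrt n\,\rho^kf(x_0)\;,\qquad\rho=1-\gamma p(2-\gamma\beta(A))\mu\;.
\]
In particular, $\gamma_\star=2/\beta_\star$.
\end{proposition}
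\begin{proof}
We have $\langle X,\Phi(X)\rangle=\|X\|_F^2-2\gamma p\tr(HX^2)+\gamma^2p\langle X,\Psi(X)\rangle$. If $\gamma\beta(A)\ge2$, then $\Phi$ has an eigenvalue at least $1$. The matrices $r_0r_0^\top$ span the symmetric matrices, so $\Phi^k(r_0r_0^\top)\not\to0$ for some $r_0=Mx_0$. This matrix is positive semi-definite and its trace is $2\E f(x_k)$.

If $\gamma\beta(A)<2$, then $\langle X,\Phi(X)\rangle\le\rho\|X\|_F^2$ for all $X$. Let $X_+$ and $X_-$ be the positive and negative parts of $X$. The four numbers $\langle X_\pm,\Phi(X_\pm)\rangle$ are nonnegative, so
\[
|\langle X,\Phi(X)\rangle|\le\langle X_++X_-,\Phi(X_++X_-)\rangle\le\rho\|X\|_F^2\;.
\]
Hence $\|\Phi\|\le\rho$ and $\E\|r_k\|^2=\tr\Phi^k(R)\le\sqrt n\,\rho^k\|r_0\|^2$.
\end{proof}

To compare step sizes, we introduce a power series whose coefficients are nonnegative and do not depend on $\gamma$:
\[
\Gamma(\gamma)=\sum_{\ell\ge0}c_\ell\gamma^\ell\;,\qquad c_\ell=\tr\big((\Psi\mathcal L^{-1})^\ell(R)\big)\;.
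\]

\begin{proposition}\label{prop:series}
If $\gamma\beta(A)<2$, then
\begin{equation}\label{eq:series}
2\gamma p\sum_{k\ge0}\E\|\nabla f(x_k)\|^2=\Gamma(\gamma)\le\frac{2L\sqrt n}{2-\gamma\beta(A)}\|x_0\|^2\;.
\end{equation}
Moreover, $\gamma$ has a Lyapunov function of order $\alpha$ if and only if there is $C'$ such that $\gamma\beta(A)<2$ and $\Gamma(\gamma)\le C'n^\alpha\|x_0\|^2$ for all $f\in\mathcal F$ and all $x_0$.
\end{proposition}
\begin{proof}
Since $\|\Phi\|<1$, the sum $W=\sum_k\Phi^k(R)$ is finite. It satisfies
\[
\gamma p\,(\mathcal L-\gamma\Psi)(W)=R\;,\qquad\sum_k\E\|\nabla f(x_k)\|^2=\tr(HW)=\tfrac12\tr\mathcal L(W)\;.
\]
As $0\le\langle X,\Psi(X)\rangle\le\frac{\beta(A)}2\langle X,\mathcal L(X)\rangle$, the spectrum of $\Psi\mathcal L^{-1}$ lies in $[0,\beta(A)/2]$. Thus $\gamma p\,\mathcal L(W)=\sum_\ell(\gamma\Psi\mathcal L^{-1})^\ell(R)$, and taking traces gives the equality in \eqref{eq:series}.

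Next, we take the inner product of the equation for $W$ with $W$. Using $\tr(HW^2)=\|M^\top W\|_F^2$, we get
\[
\gamma p(2-\gamma\beta(A))\|M^\top W\|_F^2\le\langle W,R\rangle=x_0^\top M^\top Wr_0\le\sqrt L\,\|x_0\|^2\|M^\top W\|_F\;.
\]
The inequality in \eqref{eq:series} follows because $\tr(HW)\le\|M\|_F\|M^\top W\|_F\le\sqrt{nL}\,\|M^\top W\|_F$.

Summing \eqref{eq:lyap} gives $\sum_k\E f(x_k)\le Cn^\alpha\|x_0\|^2$. Conversely, if this bound holds, then $V_k=\sum_{i\ge k}\E[f(x_i)\,|\,x_k]$ satisfies \eqref{eq:lyap}. The bound forces $\gamma\beta(A)<2$ by Proposition~\ref{prop:criterion}. Finally, $\|\nabla f\|^2\le2Lf$ and \eqref{eq:dist} give
\[
\frac1{2L}\sum_k\E\|\nabla f(x_k)\|^2\le\sum_k\E f(x_k)\le\frac{\|x_0\|^2}{4\gamma p}+\frac\gamma4\sum_k\E\|\nabla f(x_k)\|^2\;,
\]
which proves the equivalence.
\end{proof}

\begin{theorem}\label{thm:converse}
For every uniform sampling, each $\gamma>\gamma_\star$ has a counter-example and each $\gamma<\gamma_\star$ has a Lyapunov function of order $1/2$ on $\mathcal F$. Moreover, for all $\alpha\in[0,1/2]$,
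\[
\gamma_0^{1-2\alpha}\gamma_\star^{2\alpha}\le\gamma_\alpha\le\gamma_\star\;.
\]
\end{theorem}
\begin{proof}
The first sentence and the upper bound follow from Propositions~\ref{prop:criterion} and~\ref{prop:series}. Let $\gamma'$ have a Lyapunov function of order $0$, let $\gamma''<\gamma_\star$ and set $\gamma=(\gamma')^{1-2\alpha}(\gamma'')^{2\alpha}$. Since $\gamma\le\max(\gamma',\gamma'')$, we have $\gamma\beta(A)<2$ for all admissible $A$. Since $c_\ell\ge0$, H\"older's inequality gives $\Gamma(\gamma)\le\Gamma(\gamma')^{1-2\alpha}\Gamma(\gamma'')^{2\alpha}\le C'n^\alpha\|x_0\|^2$.
\end{proof}

The ESO constant depends on the spectral properties of $N$. In contrast, \eqref{eq:pos} lets us bound $\beta_\star$ from the size of the entries of $N$ alone. This difference is the source of the gap.

\begin{proposition}\label{prop:entries}
Suppose that the blocks are partitioned into groups of at most $m$ blocks and that $N_{ij}\le\omega$ whenever $i$ and $j$ are in different groups, where $\omega\ge0$. Then $\beta_\star\le m+\omega L$.
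\end{proposition}
\begin{proof}
Each group $G$ satisfies $A_G\preceq mI$. Using \eqref{eq:pos} in both inequalities,
\[
\sum_{i,j}N_{ij}\tr(A_iXA_jX)\le\sum_G\tr(A_GXA_GX)+\omega\tr(HXHX)\le(m+\omega L)\tr(HX^2)\;.\qedhere
\]
\end{proof}

\section{Constructing bad instances using tensor powers}

Suppose that one iteration has a large variance when it starts from some vector $e$. This does not yet exclude a Lyapunov function with memory, because the next iterate may be harmless. We now build an instance in which the bad situation repeats as many times as we wish.

\begin{proposition}\label{prop:tree}
Let $A$ be an admissible family on $\R^D$ with $H=\lambda I$ and let $e$ be a unit vector. Let $u_S$ be the projection of $A_Se$ on $e^\perp$ and suppose that $\sigma^2=\E\|u_S\|^2>0$. For each $\ell\ge1$, there are an admissible family $B$ with $\sum_jB_j=\lambda I$, in dimension at most $D^\ell$, and a unit vector $r_0$ such that for all $k\le\ell$ and all $S_1,\dots,S_k$,
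\begin{equation}\label{eq:tree}
\|B_{S_k}\cdots B_{S_1}r_0\|\ge\prod_{i=1}^k\frac{\|u_{S_i}\|}2\;,\qquad\|(I-\gamma B_{S_k})\cdots(I-\gamma B_{S_1})r_0\|\ge\prod_{i=1}^k\frac{\gamma\|u_{S_i}\|}2\;.
\end{equation}
Consequently,
\[
\gamma_\alpha\le\frac{8p\lambda D^\alpha}{\sigma^2}\;.
\]
This bound holds even if \eqref{eq:lyap} is only required for the functions of $\mathcal F$ with $H=\lambda I$.
\end{proposition}
\begin{proof}
Let $\mathcal Z=e^\perp$. We call $\mathcal Z_l=\mathcal Z^{\otimes l}$ the level $l$, with $\mathcal Z_0=\R$. We work in $\mathcal Z_0\oplus\dots\oplus\mathcal Z_\ell$, whose dimension is $\sum_{l\le\ell}(D-1)^l\le D^\ell$, and we take $r_0=1\in\mathcal Z_0$. Identifying $e\otimes v$ with $v$, we have $\R^D\otimes\mathcal Z_l=\mathcal Z_l\oplus\mathcal Z_{l+1}$.

Let $B_j^{\rm even}$ act as $A_j\otimes I$ on $\mathcal Z_l\oplus\mathcal Z_{l+1}$ for each even $l<\ell$, and as $\frac\lambda dI$ on any level that is left. Define $B_j^{\rm odd}$ in the same way with odd $l$. As $\lambda\le L\le d$, both families are admissible with sum $\lambda I$. So is their average $B_j=\frac12(B_j^{\rm even}+B_j^{\rm odd})$.

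Let $v\in\mathcal Z_l$ with $l<\ell$. The family with the parity of $l$, summed over $S$, sends $v$ to $\langle e,A_Se\rangle v+u_S\otimes v$. The other one sends it to levels at most $l$. Hence $B_Sv$ has no component above level $l+1$, and its component in level $l+1$ is $\frac12u_S\otimes v$. By induction, the components in level $k$ of the two vectors in \eqref{eq:tree} are $u_{S_k}\otimes\dots\otimes u_{S_1}$ multiplied by $2^{-k}$ and by $(-\gamma/2)^k$ respectively. This proves \eqref{eq:tree}.

For the family $B$, the map $\mathcal L$ is the multiplication by $2\lambda$, so
\[
c_\ell=\frac{\E\|B_{S_\ell}\cdots B_{S_1}r_0\|^2}{(2p\lambda)^\ell}\ge\Big(\frac{\sigma^2}{8p\lambda}\Big)^\ell\;.
\]
The starting point $x_0=M^\top r_0/\lambda$ has residual $r_0$ and $\|x_0\|^2=1/\lambda$. If $\gamma$ has a Lyapunov function of order $\alpha$ on these instances, the proof of Proposition~\ref{prop:series} gives $c_\ell\gamma^\ell\le C'D^{\alpha\ell}/\lambda$ with $C'$ independent of $\ell$. We conclude by taking $\ell$th roots and letting $\ell\to\infty$.
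\end{proof}

The same construction with $\ell=\infty$ gives operators $0\preceq B_j\preceq I$ with sum $\lambda I$ on a separable Hilbert space. Then \eqref{eq:tree} holds for all $k$.

\section{Step sizes with no counter-example and no dimension-free Lyapunov function}

Let $K$ be a set of $q\ge2$ elements, $d=q^3$ and $L=q$. Given maps $h_s:\{1,\dots,d\}\to K$ for $s\in K$, we draw $(s,t)$ uniformly in $K^2$ and we update the batch
\begin{equation}\label{eq:hash}
S(s,t)=\{j:h_s(j)=t\}\;.
\end{equation}
This sampling is uniform with $p=1/q$, and $N_{ij}=\frac1q|\{s:h_s(i)=h_s(j)\}|$.

We shall use the space $\R e\oplus\mathcal Z$, where $\mathcal Z=\{z\in\R^{K\times K}:\sum_tz(s,t)=0\text{ for all }s\}$. Its dimension is $D=1+q(q-1)\le q^2$. Let $\delta_{s,t}$ be the projection on $\mathcal Z$ of the canonical basis vector of index $(s,t)$. Then $\sum_t\delta_{s,t}=0$, $\|\delta_{s,t}\|^2=1-1/q$ and $\langle\delta_{s,t},z\rangle=z(s,t)$ for $z\in\mathcal Z$. The matrices $\Pi_s=\sum_t\delta_{s,t}\delta_{s,t}^\top$ are mutually orthogonal projections whose sum is the identity of $\mathcal Z$. We set
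\begin{equation}\label{eq:w}
w_j=\frac eq+z_j\;,\qquad z_j=\frac1{\sqrt q}\sum_{s\in K}\delta_{s,h_s(j)}\;,\qquad\text{so that }\ \|w_j\|^2=\frac1{q^2}+1-\frac1q\le1\;.
\end{equation}

\subsection{An explicit sampling}

Let $K$ be the field with $q$ elements. We index the blocks by the $q^3$ polynomials $P_j$ of degree at most $2$ over $K$ and we take $h_s(j)=P_j(s)$. Every batch has $q^2$ blocks. We call this the polynomial sampling.

\begin{theorem}\label{thm:example}
Let $q$ be a prime power, $d=q^3$ and $L=q$. The polynomial sampling has the following properties.
\begin{itemize}
\item[(i)] No step size $\gamma<2/3$ has a counter-example. For $\gamma=1/3$ and all $f\in\mathcal F$,
\[
\E f(x_k)\le\sqrt n\,\Big(1-\frac\mu{3L}\Big)^kf(x_0)\;.
\]
\item[(ii)] For all $\alpha\in[0,1/2]$,
\[
\frac23\,q^{2\alpha-1}\le\gamma_\alpha\le\frac{8q^{2\alpha}}{q-1}\;.
\]
The upper bound holds even on the subclass where $\mu=L$.
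\item[(iii)] There are a quadratic function on a separable Hilbert space, with the same Lipschitz constants and $\mu=L$, and a point $x_0$ such that $f(x_k)\ge(\gamma^2(q-1)/4)^kf(x_0)>0$ for all $\gamma>0$, all $k$ and all realizations of the batches.
\end{itemize}
\end{theorem}
\begin{proof}
Two distinct polynomials agree on at most two points, so $N_{ij}\le2/q$ for $i\ne j$. Proposition~\ref{prop:entries} with $m=1$ gives $\beta_\star\le3$. Since $p=1/L$, Proposition~\ref{prop:criterion} gives (i).

Let $A_j=w_jw_j^\top$, $S=S(s,t)$ and $y=e+\sqrt q\,\delta_{s,t}$. For $j\in S$, we have $w_j=y/q+q^{-1/2}\sum_{s'\ne s}\delta_{s',P_j(s')}$. When $j$ is uniform in $S$, the values $P_j(s')$, $s'\ne s$, are uniform and pairwise independent by Lagrange interpolation. Hence all the cross terms vanish when we sum over $S$, and
\begin{equation}\label{eq:AS}
A_{S(s,t)}=yy^\top+\sum_{s'\ne s}\Pi_{s'}\;.
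\end{equation}
Summing over $t$ gives $H=qI$, so $A$ is admissible. Moreover $A_Se=y$, so $u_S=\sqrt q\,\delta_{s,t}$ and $\|u_S\|^2=q-1$. Proposition~\ref{prop:tree} with $p\lambda=1$ gives the upper bound in (ii), and its version with $\ell=\infty$ gives (iii). The lower bound in (ii) follows from Theorem~\ref{thm:converse} with $\gamma_0\ge2/q$ and $\gamma_\star\ge2/3$.
\end{proof}

Thus, for $q\ge16$, every step size in the nonempty interval $\big(\frac8{q-1},\frac23\big)$ has neither a counter-example nor a dimension-free Lyapunov function. For $q>37$, the step size $1/3$ gives the rate $2/3$ on all finite-dimensional problems with $\mu=L$ and sure divergence on an infinite-dimensional one.

The loss carries over to the complexity. With $\gamma=1/3$, relative accuracy $\varepsilon$ is reached within $\lceil\frac{3L}\mu\ln\frac{\sqrt n}\varepsilon\rceil$ iterations. Since $\E r_k=(I-\gamma pH)^kr_0$, a step size $\gamma\le\gamma_0$ needs $\Omega(q\frac L\mu\ln\frac1\varepsilon)$ iterations when $q\ge16$ and $r_0$ is an eigenvector for $\mu$.

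\subsection{Batches drawn once and then reused}

The algebraic structure is not essential. Almost the same gap appears if we split the blocks at random $q$ times and store the resulting batches.

\begin{proposition}
Let $d=q^3$, $L=q$ and let the $h_s(j)$ be independent and uniform in $K$. With probability tending to $1$ as $q\to\infty$, the sampling \eqref{eq:hash} satisfies $\gamma_\star\ge2/(1+\ln q)$ and $\gamma_\alpha\le512\,q^{2\alpha-1}$ for all $\alpha\in[0,1/2]$.
\end{proposition}
\begin{proof}
Two given blocks agree on at least $k$ values of $s$ with probability at most $\binom qkq^{-k}\le1/k!$. For $k=\lceil\ln q\rceil$, we have $q^6/k!\to0$. So with probability tending to $1$, $N_{ij}\le(\ln q)/q$ for all $i\ne j$, and then $\beta_\star\le1+\ln q$.

The matrices $Y_j=w_jw_j^\top$ are independent, with $0\preceq Y_j\preceq I$ and $\E\sum_jY_j=qI$. The matrix Chernoff inequality \cite[Theorem 1.1]{tropp} gives $\mathbb P(\|\sum_jY_j\|\ge2q)\le D(\mathrm e/4)^q\to0$. By the scalar Chernoff inequality, all $q^2$ batches have between $q^2/2$ and $2q^2$ blocks with probability tending to $1$. Suppose that both bounds hold and that $q\ge4$.

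Denoting averages over $j$ by a bar, the family $A_j=q^{-2}I+\frac12(Y_j-\bar Y)$ is admissible with sum $qI$. For $S=S(s,t)$, it gives $u_S=\frac1{2q}\sum_{j\in S}(z_j-\bar z)$ and
\[
\|u_S\|\ge\langle u_S,\delta_{s,t}\rangle=\frac{|S|}{2q^{3/2}}\Big(1-\frac{|S|}d\Big)\ge\frac{\sqrt q}8\;.
\]
We conclude by Proposition~\ref{prop:tree}.
\end{proof}

\section{The largest possible loss}

We now show that the polynomial sampling is extremal. Let $0\preceq A_j\preceq I$ with $H\preceq LI$. Restricting the family to the range of $H$ and taking $X=I$ in the definition of $\beta(A)$, we obtain
\begin{equation}\label{eq:test}
\sum_{i,j}N_{ij}\tr(A_iA_j)\le\beta_\star\sum_j\tr A_j\;.
\end{equation}
We apply this to two scalar families: the indicator $\mathbf 1_J$ of a set with $|J|\le L$, and the constant family $L/d$. Since $\sum_{i,j}N_{ij}=\E|S|^2/p\ge pd^2$, we get
\begin{equation}\label{eq:scalar}
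|\mathbf 1_J|_N^2\le\beta_\star|J|\;,\qquad pL\le\frac L{d^2}\sum_{i,j}N_{ij}\le\beta_\star\;.
\end{equation}
In particular $\beta_\star\ge1$. When one block is updated at a time, as in \cite{fercoq}, we have $N=I$ and $\beta_\eso=1$, so all the thresholds equal $2$ and there is no gap.

\begin{proposition}\label{prop:split}
Let $f\in\mathcal F$, $\|h\|=1$ and $v_j=M_jh^{(j)}$. Write $v=v'+v''$, where $v'$ keeps the entries such that $\|h^{(j)}\|^2\le1/L$ and $v''$ keeps the others. Let $\beta_0=2/\gamma_0$. Then
\begin{itemize}
\item[(a)] $|v'|_N^2\le\beta_\star\sqrt{d/L}$,
\item[(b)] $|v''|_N^2\le\beta_\star(1+\frac14\ln L)$,
\item[(c)] $|v''|_N^2\le2\beta_\star\sqrt{d/L}$ if the sampling is balanced,
\item[(d)] $|v'|_N^2\le81\beta_0$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $g_j=v_j/\|h^{(j)}\|$, with $g_j=0$ if $h^{(j)}=0$. Then $g_jg_j^\top\preceq A_j$, so $\|g_j\|\le1$ and $\sum_jg_jg_j^\top\preceq LI$. Split $\|h^{(j)}\|=a_j+b_j$ in the same way as $v$, so that $v'_j=a_jg_j$ and $v''_j=b_jg_j$. We have $a_j^2\le1/L$, $\|a\|\le1$, $\|b\|\le1$, and $b$ has fewer than $L$ nonzero entries.

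(a) We use the Cauchy--Schwarz inequality, then \eqref{eq:test} for the families $(La_j^2)_j$ and $(g_jg_j^\top)_j$:
\[
|v'|_N^2\le\Big(\sum_{i,j}N_{ij}a_i^2a_j^2\Big)^{1/2}\Big(\sum_{i,j}N_{ij}\langle g_i,g_j\rangle^2\Big)^{1/2}\le\Big(\frac{\beta_\star}L\Big)^{1/2}(\beta_\star d)^{1/2}\;.
\]

(b) As $N_{ij}\ge0$, we have $|v''|_N\le|b|_N$. Let $J_s=\{j:b_j>s\}$ and let $b_{(1)}\ge b_{(2)}\ge\dots$ be the nonzero entries of $b$. Since $b=\int_0^\infty\mathbf 1_{J_s}ds$, \eqref{eq:scalar} gives
\[
|b|_N\le\sqrt{\beta_\star}\int_0^\infty\sqrt{|J_s|}\,ds=\sqrt{\beta_\star}\sum_ib_{(i)}(\sqrt i-\sqrt{i-1})\;.
\]
We conclude by the Cauchy--Schwarz inequality, because $(\sqrt i-\sqrt{i-1})^2\le\int_{i-1}^i\frac{dt}{4t}$ for $i\ge2$.

(c) We argue as in the proof of Cheeger's inequality. By \eqref{eq:scalar}, $\sum_jN_{ij}=\E[|S|\,|\,i\in S]\le2pd\le2\beta_\star d/L$ and
\[
\sum_{i,j}N_{ij}\min(b_i^2,b_j^2)=\int_0^\infty|\mathbf 1_{J_{\sqrt s}}|_N^2\,ds\le\beta_\star\|b\|^2\le\beta_\star\;.
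\]
Writing $b_ib_j=\min(b_i,b_j)\max(b_i,b_j)$, we get
\[
|b|_N^2\le\sqrt{\beta_\star}\,\Big(\sum_{i,j}N_{ij}(b_i^2+b_j^2)\Big)^{1/2}\le2\beta_\star\sqrt{d/L}\;.
\]

(d) Recall that $\beta_\star\le\beta_0$. If $L>d/2$, the claim follows from (a). Otherwise, let $y_j=(\sqrt L\,a_j,g_j)\in\R^{1+n}$ and $Y_j=\frac12y_jy_j^\top$. As $Y_j\preceq\mathrm{diag}(La_j^2,g_jg_j^\top)$, we have $Y_j\preceq I$ and $\bar Y\preceq\frac LdI$. So the family $\frac LdI+\frac12(Y_j-\bar Y)$ is admissible with sum $LI$. For $e=(1,0)$, it gives
\[
u_S=\frac{\sqrt L}4\sum_{j\in S}(v'_j-\bar v')\;,\qquad\sigma^2=\frac{pL}{16}|v'-\bar v'|_N^2\;,
\]
where $\bar v'$ also denotes the constant list. Proposition~\ref{prop:tree} with $\alpha=0$ yields $|v'-\bar v'|_N^2\le64\beta_0$, which also holds if $\sigma=0$. Finally $\|\bar v'\|=\frac1d\|\sum_ja_jg_j\|\le\sqrt L/d$, so $|\bar v'|_N^2\le\beta_\star$ by \eqref{eq:scalar}. Hence $|v'|_N\le9\sqrt{\beta_0}$.
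\end{proof}

\subsection{Matching upper and lower bounds}

\begin{theorem}\label{thm:sharp}
Let $d\ge1$, $L\in[1,d]$, $\alpha\in[0,1/2]$ and $\kappa=\min(L,\sqrt{d/L})$. On the class $\mathcal F$,
\[
\frac{\kappa^{1-2\alpha}}{80}\ \le\ \sup_{\text{balanced uniform samplings}}\ \frac{\gamma_\star}{\gamma_\alpha}\ \le\ (6\kappa)^{1-2\alpha}\;.
\]
Moreover, every uniform sampling satisfies $\gamma_\star/\gamma_\alpha\le(4d^{1/3})^{1-2\alpha}$. This order is attained for $L=d^{1/3}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:converse} and Example~\ref{ex:eso}, $\gamma_\star/\gamma_\alpha\le(\beta_\eso/\beta_\star)^{1-2\alpha}$. We always have $\beta_\eso/\beta_\star\le L$. For a balanced sampling, (a) and (c) give $\beta_\eso/\beta_\star\le(1+\sqrt2)^2\sqrt{d/L}\le6\sqrt{d/L}$. For any sampling and $L\ge d^{1/3}$, (a) and (b) give $\beta_\eso/\beta_\star\le2d^{1/3}+2+\frac12\ln d\le4d^{1/3}$. This proves both upper bounds.

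For the lower bound, we may suppose that $\kappa\ge2$ because $\gamma_\star/\gamma_\alpha\ge1$. Let $q$ be the power of $2$ in $(\kappa/2,\kappa]$ and let $m=\lfloor L/q\rfloor$. Then $mq\le L<2mq$ and $mq^3\le Lq^2\le d$. We attach a group of $m$ blocks to each of the $q^3$ polynomials and we select these groups by the polynomial sampling. Among the $d'=d-mq^3$ remaining blocks, we independently select a uniformly random subset of random size $k\in\{\lfloor d'/q\rfloor,\lceil d'/q\rceil\}$, with $\E k=d'/q$. Each of these blocks forms its own group.

This sampling is uniform with $p=1/q$. It is balanced because $|S|\le pd+1\le2pd$. Since $k-1\le(d'-1)/q$, two distinct remaining blocks satisfy $N_{ij}\le1/q$. So $N_{ij}\le2/q$ for all blocks in different groups, and Proposition~\ref{prop:entries} gives $\beta_\star\le m+2L/q\le5m$.

Give to each block attached to $P_j$ the matrix $w_jw_j^\top$ of \eqref{eq:w}, and to the remaining blocks the matrix $0$. By \eqref{eq:AS}, this family is admissible with $\lambda=mq$ and $\sigma^2=m^2(q-1)$. Proposition~\ref{prop:tree} gives $\gamma_\alpha\le16q^{2\alpha-1}/m$. Hence $\gamma_\star/\gamma_\alpha\ge q^{1-2\alpha}/40\ge\kappa^{1-2\alpha}/80$.
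\end{proof}

\subsection{Richer dimension-free Lyapunov functions gain at most a logarithm}

\begin{theorem}
For every uniform sampling, on the class $\mathcal F$,
\[
\gamma_\eso\le\gamma_0\le\Big(164+\frac12\ln L\Big)\gamma_\eso\;.
\]
\end{theorem}
\begin{proof}
The first inequality is Example~\ref{ex:eso}. By (b) and (d) in Proposition~\ref{prop:split},
\[
|v|_N^2\le2|v'|_N^2+2|v''|_N^2\le\Big(164+\frac12\ln L\Big)\beta_0\;.
\]
We take the supremum over $f$ and $h$.
\end{proof}

So the simple function \eqref{eq:simple} is optimal up to a logarithm among all dimension-free Lyapunov functions, while all of them may miss the true threshold by a factor of order $d^{1/3}$.

\section{The roles of randomness and linearity}

\subsection{Deterministic methods}

Theorem~\ref{thm:example} gives a gap on the subclass $\mu=L$. No deterministic linear method behaves in this way. Consider an iteration $\xi_{k+1}=T(A)\xi_k$ on $(\R^n)^s$, where $T$ is a fixed $s\times s$ matrix of real noncommutative polynomials in $A_1,\dots,A_d$. An example is one pass through a fixed list of batches. The proof below adapts a standard compression argument \cite{helton}.

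\begin{proposition}
Let $0<\mu_0\le L$. Suppose that $T(A)^k\to0$ for every admissible $A$ with $H\succeq\mu_0I$. Then there are $C$ and $\rho<1$ such that $\|T(A)^k\|\le C\rho^k$ for all these families, in all dimensions.
\end{proposition}
\begin{proof}
Let $\mathbf T$ be the direct sum of the $T(A)$ over a countable set of such families that is dense in each dimension. Then $\|\mathbf T^k\|=\sup_A\|T(A)^k\|$. By Gelfand's formula, it is enough to show that a spectral value $\zeta$ of $\mathbf T$ of maximal modulus satisfies $|\zeta|<1$.

Such a $\zeta$ lies on the boundary of the spectrum, so it is an approximate eigenvalue. As $\mathbf T$ is a direct sum, there are families $A^{(i)}$ and complex unit vectors $\xi^{(i)}$ with $(T(A^{(i)})-\zeta)\xi^{(i)}\to0$. Apply all products of at most $\deg T$ matrices of $A^{(i)}$ to the real and imaginary parts of the $s$ components of $\xi^{(i)}$, and compress $A^{(i)}$ to the span of the results. This preserves the constraints on the family and the vector $T(A^{(i)})\xi^{(i)}$, and the dimension is now bounded. By compactness, $\zeta$ is an eigenvalue of $T(A)$ for some admissible $A$ with $H\succeq\mu_0I$. Hence $|\zeta|<1$.
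\end{proof}

\subsection{Non-quadratic functions}

The upper bounds on $\gamma_0$ remain valid for every class that contains $\mathcal F$. The convergence result, however, needs linearity. For the polynomial sampling, a non-quadratic function can reproduce the divergence in a fixed dimension.

\begin{proposition}
Consider the polynomial sampling and a step size with $2025/(q-1)\le\gamma\le1$. There are a convex function $f$ on $\R^d$ with minimum $0$, coordinatewise Lipschitz constants at most $1$ and $q$-Lipschitz gradient, and a point $x_0$, such that $\E f(x_k)\to\infty$.
\end{proposition}
\begin{proof}
Let $M$ have the columns $w_j$ of \eqref{eq:w}. Let $\nu(r)=\|r\|+\frac12\langle e,r\rangle$, $\varphi=\nu^2/8$ and $f(x)=\varphi(Mx)$. The function $\varphi$ is convex and continuously differentiable. For $r\ne0$,
\[
\nabla^2\varphi=\tfrac14(\nabla\nu\nabla\nu^\top+\nu\nabla^2\nu)\preceq\tfrac14\big(\tfrac94+\tfrac32\big)I\preceq I\;,
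\]
so $f$ has the stated constants. The residual follows $r^+=r-\gamma A_S\nabla\varphi(r)$.

Write $r=\xi e+z$ with $z\in\mathcal Z$ and suppose that $z\ne0$ and $|\xi|\le\|z\|/10$. Then $\nabla\varphi(r)=\theta(r+\frac12\|r\|e)$ with $\theta=\nu(r)/(4\|r\|)\in[0.23,0.27]$. Call $(s,t)$ good if $\sqrt q\,|z(s,t)|\le\|z\|/10$. Since $\E[q\,z(s,t)^2]=\|z\|^2/q$, this has probability at least $1-100/q\ge1-\gamma/20$. For a good pair,
\[
\eta=\langle y,\nabla\varphi(r)\rangle=\theta\big(\xi+\tfrac12\|r\|+\sqrt q\,z(s,t)\big)\in\big[\tfrac1{15}\|z\|,\tfrac15\|z\|\big]\;.
\]
By \eqref{eq:AS}, $\xi^+=\xi-\gamma\eta$ and $z^+=z-\gamma\theta(z-\Pi_sz)-\gamma\eta\sqrt q\,\delta_{s,t}$. Hence $|\xi^+|\le(1+2\gamma)\|z\|/10$ and
\begin{align*}
\|z^+\|^2&\ge(1-\gamma\theta)^2\|z\|^2-2\gamma\eta\sqrt q\,|z(s,t)|+\gamma^2\eta^2(q-1)\\
&\ge\Big(1-\gamma+\frac{\gamma^2(q-1)}{225}\Big)\|z\|^2\ge(1+8\gamma)\|z\|^2\ge(1+2\gamma)^2\|z\|^2\;.
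\end{align*}
So $r^+$ satisfies the same assumption as $r$. We start from such a residual and keep only the paths on which all pairs are good. As $\varphi(r)\ge\|r\|^2/32$, we obtain
\[
\E f(x_k)\ge\tfrac1{32}\big((1-\gamma/20)(1+2\gamma)^2\big)^k\|z_0\|^2\to\infty\;.\qedhere
\]
\end{proof}

\section{Conclusion}

For parallel coordinate descent on convex quadratic functions, a failed search for a Lyapunov function need not be explained by a counter-example or by a small ansatz. The obstruction can be independence of the dimension, which the Gram matrix formulation of performance estimation builds in. For uniform samplings, it can cost a factor of order $d^{1/3}$ in the step size, and no more. Memory and auxiliary points recover at most a logarithm of this factor. A constant of order $\sqrt n$ recovers all of it, and only adds $\frac12\ln n$ to $\ln(1/\varepsilon)$ in the linear convergence bound.

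Our gap uses quadratic functions, blocks of unbounded dimension and several blocks per iteration. It does not settle the two-block primal-dual instance left open in \cite{fercoq}. We also do not know whether the alternative holds for every sampling on the class of all smooth convex functions.

\end{document}
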